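\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\cut}{cut}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calK}{\mathcal{K}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{Constant Factor Approximation for Exact Bisection\\ in the PIE Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the PIE model of Makarychev, Makarychev and Vijayaraghavan, the input is the union of an arbitrary graph with no edges between two hidden halves $L$ and $R$, and a set $E_R$ of noise edges whose law is unchanged by permutations of $L$ and of $R$. Their algorithm cuts $O(|E_R|+n\log^3 n)$ edges, but guarantees only that each side receives some constant fraction of the vertices.

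We remove the loss in balance. We give a deterministic polynomial-time algorithm that with high probability finds a cut with \emph{exactly} $n/2$ vertices on each side and cost $O(|E_R|+n\log^2 n)$. The same bound, with an absolute constant, holds for two clusters of any sizes, which the output matches exactly. It also holds for any number $k$ of equal clusters, where we find $k$ parts of size at most $(1+\varepsilon)n/k$.
\end{abstract}

\section{Introduction}

Minimum Bisection asks for a partition of a graph into two equal halves with as few edges between them as possible. In the worst case, R\"acke's algorithm~\cite{Racke} approximates it within $O(\log n)$, and the Small Set Expansion Conjecture rules out a constant factor~\cite{RST}. Better results are known for the bicriteria version, Balanced Cut, in which the two sides only need to have $\Omega(n)$ vertices: Arora, Rao and Vazirani~\cite{ARV} obtain $O(\sqrt{\log n})$.

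A long line of work asks how much randomness in the input suffices to beat these bounds. In the classical planted model~\cite{BCLS,DF,Boppana} and its monotone extension~\cite{FK}, there are random edges inside the two halves, and the planted bisection can be recovered. Makarychev, Makarychev and Vijayaraghavan~\cite{MMV12} allowed arbitrary graphs inside the halves. They then dropped the independence of the remaining edges as well, in the model with \emph{permutation-invariant random edges} (PIE)~\cite{MMV14}. Recovery is impossible there, and the goal is a cut whose cost is comparable to the amount of noise. We state their model for a general partition.

\begin{definition}[PIE model]
A set $V$ of $n$ vertices is partitioned into \emph{clusters}. Let $\Pi$ be the group of permutations of $V$ that map each cluster to itself. Let $G$ be any graph on $V$ in which every edge lies inside a cluster. Let $E_R$ be a random set of edges such that $\pi E_R$ has the same law as $E_R$ for every $\pi\in\Pi$. The input is the simple graph $F=G\cup E_R$. The clusters, $G$, and the law of $E_R$ are hidden.
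\end{definition}

The main theorem of~\cite{MMV14} concerns two clusters of size $n/2$. It gives a cut of cost $O(|E_R|+n\log^3 n)$ whose sides have at least $cn$ vertices, for a small constant $c>0$. Thus the planted solution is a bisection, but the output is not. We show that no relaxation of the balance constraint is needed.

\begin{theorem}\label{thm:main}
Let $F$ be drawn from the PIE model with two clusters $L,R$ of size $n/2$. A deterministic polynomial-time algorithm finds a set $S$ with $|S|=n/2$ such that, with probability at least $1-n^{-2}$,
\[
|E_F(S,V\setminus S)|=O(|E_R|+n\log^2 n).
\]
More generally, if the two clusters have arbitrary sizes and $|L|$ is given, it finds a set with $|S|=|L|$ and the same guarantee. The hidden constant does not depend on $|L|/n$.
\end{theorem}

When $|E_R|=\Omega(n\log^2 n)$ and a constant fraction of $E_R$ joins $L$ to $R$, the output is a true bisection whose cost is within a constant factor of the planted one. The method also handles any number of clusters, with no loss in the constant.

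\begin{theorem}\label{thm:k}
Let $F$ be drawn from the PIE model with $k$ clusters of size $n/k$, where $k$ is given and may grow with $n$. Fix $\varepsilon\in(0,1)$. A deterministic polynomial-time algorithm finds
\begin{enumerate}
\item[(a)] for each $j\le k$, a cut with exactly $jn/k$ vertices on one side, and
\item[(b)] a partition into $k$ parts of size at most $(1+\varepsilon)n/k$.
\end{enumerate}
With probability at least $1-n^{-2}$, each of these cuts $O(|E_R|+n\log^2 n)$ edges. The hidden constant depends on neither $k$ nor $\varepsilon$.
\end{theorem}

\subsection{Comparison with other results}

Table~\ref{tab} lists the closest results that allow arbitrary graphs inside the clusters. To our knowledge, the previous guarantee for exact bisection in the PIE model was the worst-case one, which gives cost $O(|E_R|\log n)$. Cohen-Addad, d'Orsi and Mousavifar~\cite{CDM} obtained almost linear running time in the model of~\cite{MMV12}. Their result is also bicriteria, and it needs independent noise.

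\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{result} & \textbf{edges between clusters} & \textbf{smaller side} & \textbf{cost}\\ \hline
\cite{Racke} & arbitrary & exactly $n/2$ & $O(\log n)\cdot\mathrm{OPT}$\\
\cite{ARV} & arbitrary & $\Omega(n)$ & $O(\sqrt{\log n})\cdot\mathrm{OPT}$\\
\cite{MMV12,CDM} & independent, probability $p$ & $\Omega(n)$ & $O(pn^2)$ if $pn\ge\mathrm{polylog}\,n$\\
\cite{MMV14} & permutation-invariant & $\Omega(n)$ & $O(|E_R|+n\log^3n)$\\
this paper & permutation-invariant & exactly $n/2$ & $O(|E_R|+n\log^2n)$\\ \hline
\end{tabular}
\caption{Two clusters of size $n/2$. OPT is the cost of a minimum bisection.}\label{tab}
\end{table}

As in~\cite{MMV14}, our benchmark is $|E_R|$ rather than OPT, and an additive term remains. The bound is asymptotically better than $O(|E_R|\log n)$ once $|E_R|=\omega(n\log n)$. The model of~\cite{MMV12,CDM} also permits monotone changes after the noise is drawn, which the PIE model does not.

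\subsection{Model with Three Adversaries}\label{sec:model}

We use the reformulation from~\cite{MMV14}, with one more adversary. The first adversary chooses $G$, with all edges inside clusters. The second chooses any graph $H$ on $V$, and we write $m$ for its number of edges. Then $\pi\in\Pi$ is drawn uniformly. The third adversary sees $\pi$ and chooses any set of edges $Z$. The input is
\[
F=G\cup\pi H\cup Z .
\]
Results for this model transfer to the PIE model. Indeed, $E_R$ has the same law as $\pi E_R$ for an independent uniform $\pi$, so we may condition on $H=E_R$ and take $Z=\varnothing$.

Our algorithm outputs \emph{decomposition trees}. Such a tree $T$ gives an upper bound $\cut_T(S)$ on the cost of every cut $S$, and this bound can be minimized exactly under a size constraint (Section~\ref{sec:prelim}). Both theorems above follow from the next one.

\begin{theorem}\label{thm:tree}
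A deterministic polynomial-time algorithm, given $F$ and an integer $1\le s\le n$, outputs a list of decomposition trees of $F$ with the following property. With probability at least $1-n^{-2}$ over $\pi$, for every $Z$ and $s$, some tree $T$ in the list satisfies
\[
\sum_{\text{clusters }C:\ s/2\le|C|\le s}\cut_T(C)=O(m+|Z|\log n+n\log^2 n).
\]
\end{theorem}

\noindent\textbf{Remark.} Theorems~\ref{thm:main} and~\ref{thm:k} therefore tolerate adversarial edges at a cost of $O(\log n)$ each. The proof also shows that $n\log^2n$ can be replaced by $n\log n\log(2+h_{\max})$, where $h_{\max}$ is the maximum degree of $H$.

\subsection{Techniques}

Given a metric $d$ on $V$, the embedding of Fakcharoenphol, Rao and Talwar~\cite{FRT} stretches a pair $\{u,v\}$ by roughly $1+\log(n/\beta)$, where $\beta$ is the number of points within distance $d(u,v)$ of $u$. Think of this stretch as the \emph{price} of the edge. If $v$ is a random vertex of a cluster of size $n/2$, its rank in that cluster by distance from $u$ is uniform, and the expected price is $O(1)$. This suggests that a tree should lose only a constant factor on the planted cut. There are three obstacles.

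First, the tree is good for $d$, whereas we need it to be good for the unknown planted cut. We therefore use each tree as a cutting plane for the ellipsoid method over the feasible region of an SDP. For every cut, one of the resulting trees charges it at most a constant times the total price of its edges.

Second, the metrics that arise depend on $\pi$, so they may place the ends of a noise edge next to each other. We compute the price of an edge from a larger ball, which also contains most neighbors of its ends. The price is then controlled by \emph{wedges}, which are paths made of one noise edge and one edge of $G$. We prove that wedges have large rank on average, in all SDP metrics simultaneously.

Third, some vertices have at least as many noise edges as edges of $G$. Their total degree is $O(m)$, so the tree can pay for them one by one. The same wedges control the edges of $G$ that join them to the other vertices.

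\paragraph{Technical Comparison.}
The algorithm of~\cite{MMV14} repeatedly deletes long edges and pieces of the graph, and finishes with the algorithm of~\cite{ARV}. Neither stage gives exact control of sizes, and we use neither. We do take from~\cite{MMV14} the idea behind their structural theorem: describe a metric on two small samples, one for $G$ and one for $H$, represent a vertex by its first sampled neighbor, and count descriptions. We need to do this at all distance scales at once, for which we use a compression theorem of Indyk and Wagner~\cite{IW}.

Obtaining cut-approximating trees from tree embeddings by duality, and solving bisection on them, is due to R\"acke~\cite{Racke}; see also~\cite{AF}. The random partitions are those of~\cite{CKR,FRT}, and distortion bounds that depend on the rank of a pair appear in~\cite{ABC}. The spreading constraint is of the kind used for small set expansion~\cite{BFK}. Using a rounding procedure as a separation oracle goes back to~\cite{CFLP}.

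\section{Preliminaries}\label{sec:prelim}

We work in the model of Section~\ref{sec:model}. Logarithms are binary, and $\log_+x=\max\{\log x,0\}$. The cluster of $v$ is $C(v)$. The degrees of $v$ in $F$, $G$, $\pi H$ and $Z$ are $f(v)$, $g(v)$, $h(v)$ and $z(v)$, so that $\max\{g,h\}\le f\le g+h+z$. We write $N_F(v)$, $N_G(v)$, and so on for neighborhoods, and $\partial S$ for the set of edges of $F$ with exactly one end in $S$.

\paragraph{Trees.}
A \emph{decomposition tree} is a rooted tree whose leaves are the vertices of $F$. We identify a node $A$ with the set of leaves below it. The edge from $A$ to its parent $A^{\uparrow}$ has capacity $|\partial A|$. Let $\cut_T(S)$ be the least capacity of a set of tree edges that separates $S$ from $V\setminus S$. Then
\begin{equation}\label{eq:treefacts}
|\partial S|\le\cut_T(S),\qquad \cut_T(S\cup S')\le\cut_T(S)+\cut_T(S'),\qquad \cut_T(\{v\})\le f(v).
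\end{equation}
The first inequality holds because an edge of $F$ whose tree path uses the edge above $A$ belongs to $\partial A$. For the same reason, for any coloring of the nodes, the number of bichromatic edges of $F$ is at most the capacity of the bichromatic tree edges.

For any $j$, dynamic programming minimizes $\cut_T(S)$ subject to $|S|=j$ in polynomial time. The state of a node is its side together with the number of leaves of $S$ below it, and children are merged one at a time.

\paragraph{The SDP.}
Add a point $o$ with $\varphi(o)=0$. For vectors $(\varphi(v))_{v\in V}$ with Gram matrix $K$, put $d_K(u,v)=\|\varphi(u)-\varphi(v)\|^2$. This is a linear function of $K$. Let $\calK_s$ be the set of positive semidefinite matrices $K$ such that
\begin{align}
&\|\varphi(v)\|^2\le1 &&(v\in V),\\
&\textstyle\sum_{u\in V}\langle\varphi(u),\varphi(v)\rangle\le 2s\,\|\varphi(v)\|^2 &&(v\in V),\label{sdp:spread}\\
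&d_K(u,w)\le d_K(u,v)+d_K(v,w) &&(\text{distinct }u,v,w\in V\cup\{o\}).
\end{align}
Disjoint sets $S_1,S_2,\dots$ of size at most $s$ give a feasible point: map the sets to distinct orthonormal vectors and all other vertices to $0$. Its metric is the sum of the cut metrics of the sets $S_i$.

We drop the subscript of $d_K$ when it is clear. We write $d(e)=d(u,v)$ for $e=\{u,v\}$, and $\Ball(v,r)=\{u\in V:d(u,v)\le r\}$. The triangle inequalities give $\langle\varphi(u),\varphi(v)\rangle\ge\max\{0,\,d(v,o)-d(u,v)\}$. Together with~\eqref{sdp:spread}, this yields
\begin{equation}\label{eq:ball}
|\Ball(v,\,d(v,o)/2)|\le4s\qquad\text{whenever }d(v,o)>0 .
\end{equation}

\section{Algorithm}

\paragraph{Radii and prices.}
Fix $K\in\calK_s$ and its metric $d$. For $b\in V$ and $D>0$, let
\[
N_{\le D}(b)=\{u\in N_F(b):f(u)\le D\}.
\]
Let $q(b,D)$ be the least $\theta\ge0$ such that, for every $D'\ge D$, at least half of $N_{\le D'}(b)$ lies in $\Ball(b,\theta)$. It is non-increasing in $D$, and it is at most $2$. For adjacent vertices $v,b$ put
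\[
\omega(v,b)=d(v,b)+q(b,f(v))+n^{-2},\qquad r(v)=\frac6{f(v)}\sum_{u\in N_F(v)}\omega(v,u).
\]
An edge $e=\{u,v\}$ of $F$ has a \emph{radius} $\sigma(e)$, a \emph{rank} $\beta(e)$ and a \emph{price} $\rho(e)$:
\begin{align*}
\sigma(e)&=5\big(\omega(u,v)+\omega(v,u)+r(u)+r(v)\big),\\
\beta(e)&=|\Ball(u,\sigma(e))\cap\Ball(v,\sigma(e))|,\\
\rho(e)&=1+\lceil\log_+(4s/\beta(e))\rceil .
\end{align*}
All of these are computed from $F$, $s$ and $K$ alone.

\paragraph{Tree Building.}
The procedure of Section~\ref{sec:build} turns $K$ into a decomposition tree $T$ in which every node $A$ has a \emph{center} $c(A)\in V\cup\{o\}$. Each leaf is its own center. With this tree and these prices held fixed, define an affine function of $K'$:
\[
\Psi_K(K')=\sum_{A\ne\text{root}}|\partial A|\;d_{K'}\big(c(A),c(A^\uparrow)\big)\;-\;10^5\Big(1+\sum_{e\in E_F}\rho(e)\,d_{K'}(e)\Big).
\]

\paragraph{Main loop.}
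Run the central-cut ellipsoid method in the space of symmetric matrices, starting from a ball of radius $n$ about the origin, which contains $\calK_s$. The number of steps is a sufficiently large polynomial in $n$. At a step with center $K$, do the following.
\begin{enumerate}
\item If $K\notin\calK_s$, cut the ellipsoid with a violated constraint.
\item If $K\in\calK_s$, compute the prices, run Tree Building, and add the tree to the output list. We say that $K$ is \emph{processed}. If $\Psi_K$ is constant, stop. Otherwise keep the half-space $\{K':\Psi_K(K')\ge\Psi_K(K)\}$.
\end{enumerate}

\subsection{Analysis}

The analysis uses two lemmas that hold for every graph, and one theorem about the model.

\begin{lemma}\label{lem:build}
Tree Building runs in deterministic polynomial time and ensures $\Psi_K(K)\le0$.
\end{lemma}

\begin{lemma}\label{lem:ell}
The main loop runs in polynomial time. For every $K^*\in\calK_s$, some processed $K$ has $\Psi_K(K^*)\le1$.
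\end{lemma}

Let $X=\{v:h(v)\ge g(v)\}$. This set is used only in the analysis.

\begin{theorem}[Structural Theorem]\label{thm:struct}
With probability at least $1-n^{-2}$ over $\pi$, for all $Z$, all $s$ and all $K\in\calK_s$,
\[
\sum_{\text{clusters }C}\ \sum_{e\in\partial(C\setminus X)}\Big(1+\log_+\frac{|C|}{\beta(e)}\Big)=O(m+|Z|\log n+n\log^2n).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $C$ range over the clusters with $s/2\le|C|\le s$, and let $K^*$ be the feasible point given by the sets $C\setminus X$. Take $K$ from Lemma~\ref{lem:ell}, with its tree $T$.

For a set $S\subseteq V$, the tree edges with exactly one of their two centers in $S$ separate $S$ from $V\setminus S$, because leaves are their own centers. Hence the first sum in $\Psi_K(K^*)$ is at least $\sum_C\cut_T(C\setminus X)$, and
\[
\sum_C\cut_T(C\setminus X)\le1+10^5\Big(1+\sum_C\sum_{e\in\partial(C\setminus X)}\rho(e)\Big).
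\]
Since $s\le2|C|$, we have $\rho(e)\le5+\log_+(|C|/\beta(e))$. So Theorem~\ref{thm:struct} bounds the right side as required. By~\eqref{eq:treefacts}, putting back the vertices of $X$ adds at most $\sum_{v\in X}f(v)\le\sum_v(2h(v)+z(v))=4m+2|Z|$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:k}]
For Theorem~\ref{thm:main}, take $s=|L|$. In each tree of the list, minimize $\cut_T(S)$ over sets of size $|L|$, and return the best set found. For every $T$ in the list, this set has $|\partial S|\le\cut_T(L)$. Now apply Theorem~\ref{thm:tree}.

For Theorem~\ref{thm:k}(a), take $s=n/k$ and do the same for sets of size $jn/k$. By~\eqref{eq:treefacts}, a union of $j$ clusters has tree cost at most $\sum_C\cut_T(C)$. Part (b) uses a known algorithm for partitioning trees and is proved in Appendix~\ref{app:k}.
\end{proof}

\subsection{Tree Building}\label{sec:build}

We first check that the radii are not much larger in total than the edge lengths.

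\begin{claim}\label{cl:sigma}
$\sum_e\sigma(e)\le210\sum_ed(e)+35$.
\end{claim}

\begin{proof}
Fix $b$ and $\theta\ge0$, and let $U=\{v\in N_F(b):q(b,f(v))>\theta\}$. If $U$ is nonempty, let $v\in U$ have the largest degree. For some $D'\ge f(v)$, more than half of $N_{\le D'}(b)$ lies outside $\Ball(b,\theta)$. Since $U\subseteq N_{\le D'}(b)$, we get $|U|\le2\,|\{u\in N_F(b):d(b,u)>\theta\}|$. Integrating over $\theta$ gives
\[
\sum_{v\in N_F(b)}q(b,f(v))\le2\sum_{u\in N_F(b)}d(b,u).
\]
Hence the sum of $\omega$ over ordered adjacent pairs is at most $6\sum_ed(e)+1$. By the definitions of $r$ and $\sigma$, the sum $\sum_e\sigma(e)$ is $35$ times that sum.
\end{proof}

Let $I=\lceil2\log n\rceil$ and $\Delta_i=2^{-i}$. We define maps $c_i:V\to V\cup\{o\}$ for $0\le i\le I$. Put $c_0(v)=o$ and $c_I(v)=v$. For $0<i<I$, choose $\tau\in[\Delta_i,2\Delta_i]$ and an ordering of $V$, independently and uniformly, and put
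\[
c_i(v)=\begin{cases}o&\text{if }d(v,o)\le4\tau,\\ \text{the first vertex of }\Ball(v,\tau)&\text{otherwise.}\end{cases}
\]
The nodes of $T$ at depth $i$ are the classes of vertices that agree on $c_0,\dots,c_i$. The center of such a node is the common value of $c_i$. We remove the randomness at the end of the proof.

\begin{proof}[Proof of Lemma~\ref{lem:build}]
We always have $d(v,c_i(v))\le8\Delta_i$. So a node $A$ at depth $i$ has $d(c(A),c(A^\uparrow))\le24\Delta_i$. Say that level $i$ \emph{splits} $e=\{u,v\}$ if $c_i(u)\ne c_i(v)$. The edge $e$ lies in $\partial A$ for two nodes at each depth, starting from the first level that splits it. Summing a geometric series,
\begin{equation}\label{eq:split}
\sum_{A\neq\text{root}}|\partial A|\,d(c(A),c(A^\uparrow))\le96\sum_e\sum_{i=1}^I\Delta_i\cdot\mathbf 1[\text{level $i$ splits }e].
\end{equation}

Fix $e=\{u,v\}$, and write $\delta=d(e)$ and $\sigma=\sigma(e)\ge\delta$. The levels with $\Delta_i<2\sigma$ contribute at most $4\sigma$ to the inner sum. They include level $I$, because $\sigma\ge n^{-2}$.

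Consider the levels with $\Delta_i\ge2\sigma$. Exactly one of $u,v$ is sent to $o$ only if $4\tau$ lies between $d(u,o)$ and $d(v,o)$. This confines $\tau$ to a fixed interval of length at most $\delta/4$. The ranges $[\Delta_i,2\Delta_i]$ have disjoint interiors, so these events contribute at most $\delta/4$ in expectation over all levels together.

Now fix $\tau$ for which neither end is sent to $o$. Both $\Ball(u,\tau)$ and $\Ball(v,\tau)$ contain $\Ball(v,\tau-\delta)$ and are contained in $\Ball(v,\tau+\delta)$. The last ball has at most $4s$ vertices by~\eqref{eq:ball}, since $\tau+\delta\le2\tau<d(v,o)/2$. Let $\psi(y)=\log\min\{|\Ball(v,y)|,4s\}$. Over the ordering, $e$ is split with probability at most
\[
1-\frac{|\Ball(v,\tau-\delta)|}{|\Ball(v,\tau+\delta)|}\le\psi(\tau+\delta)-\psi(\tau-\delta).
\]
The function $\psi$ is non-decreasing and $\delta\le\Delta_i/2$. So the expected contribution of this case at level $i$ is at most
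\[
\int_{\Delta_i}^{2\Delta_i}\big(\psi(\tau+\delta)-\psi(\tau-\delta)\big)\,d\tau\le2\delta\big(\psi(4\Delta_i)-\psi(\Delta_i/2)\big).
\]
Over the levels with $\Delta_i\ge2\sigma$, this telescopes to at most $6\delta(\log(4s)-\psi(\sigma))\le6\delta\log_+(4s/\beta(e))$.

By Claim~\ref{cl:sigma}, the right side of~\eqref{eq:split} therefore has expectation at most
\[
96\sum_e\Big(4\sigma(e)+d(e)+6d(e)\log_+\frac{4s}{\beta(e)}\Big)\le10^5\Big(1+\sum_e\rho(e)d(e)\Big).
\]

To derandomize, it suffices to split no more than the expected number of edges at each level. Only $O(n^2)$ values of $\tau$ behave differently, and we try them all. Given $\tau$ and a prefix of the ordering, the probability of splitting $\{u,v\}$ is $0$, $1$, or $|B_u\triangle B_v|/|B_u\cup B_v|$, where $B_u,B_v$ are the two balls of radius $\tau$. It is easy to tell which case holds, so the method of conditional expectations finds the ordering.
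\end{proof}

\subsection{The Ellipsoid Search}

\begin{proof}[Proof of Lemma~\ref{lem:ell}]
We use the standard guarantee of the central-cut ellipsoid method~\cite[Section 3.2]{GLS}. It retains every point of the initial ball that lies in all the kept half-spaces. It reduces the volume below any prescribed $2^{-\mathrm{poly}(n)}$ in polynomially many steps, using rational centers of polynomial length. Separation for $\calK_s$ at a rational point takes polynomial time.

The set $\calK_s$ contains a ball of radius $1/\mathrm{poly}(n)$. Indeed, let $J$ be the all-ones matrix. Then $\frac12\mathrm{Id}+\frac1{8n}J$ has all eigenvalues at least $1/2$, and it satisfies each linear constraint with slack at least $1/(4n)$. Also, there is a bound $M=\mathrm{poly}(n)$ on $|\Psi_K(K')|$ for all $K,K'\in\calK_s$.

Suppose that $\Psi_K(K^*)>1$ for every processed $K$. By Lemma~\ref{lem:build}, no $\Psi_K$ is constant, so the loop does not stop early. Let $\gamma=1/(M+1)$ and $P=(1-\gamma)K^*+\gamma\calK_s\subseteq\calK_s$. For every $K'\in P$ and every processed $K$,
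\[
\Psi_K(K')>(1-\gamma)-\gamma M=0\ge\Psi_K(K).
\]
Thus $P$ lies in the last ellipsoid. But $P$ contains a ball whose radius is $1/\mathrm{poly}(n)$ and does not depend on $K^*$. This is impossible once the number of steps is a large enough polynomial.
\end{proof}

\section{Structural Theorem --- Proof}

A \emph{wedge at $v$} is a pair $(a,b)$ with $a\in N_{\pi H}(v)$ and $b\in N_G(v)$. Let $D_v$ be the least power of two that is at least $2g(v)+2h(v)$. Define
\[
\xi(a,b,D)=d(a,b)+q(b,D)+n^{-2},\qquad
\lambda_v(a,b)=\log_+\frac{|C(v)|}{|\Ball(a,\,4\xi(a,b,D_v))|}.
\]
Let $\lambda(v)$ be the average of $\lambda_v(a,b)$ over the wedges at $v$, or $0$ if there are none. The randomness of $\pi$ enters only through the following lemma.

\begin{lemma}[Wedge Lemma]\label{lem:wedge}
With probability at least $1-n^{-2}$ over $\pi$, for all $Z$, all $s$ and all $K\in\calK_s$,
\[
\sum_{v\in V}\min\{g(v),h(v)\}\,\lambda(v)=O(m+|Z|+n\log^2n).
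\]
\end{lemma}

\subsection{From Wedges to Edges}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Consider the pairs $(C,e)$ with $e\in\partial(C\setminus X)$. Each contributes at most $1+\log n$, and at most $2|Z|$ of them have $e\in Z$. We give every other pair a \emph{pivot} $v\in C$.
\begin{itemize}
\item If $e\in\pi H$, the pivot is the end of $e$ in $C\setminus X$.
\item Otherwise $e\in G$, so both ends lie in $C$. The pivot is the end in $C\cap X$.
\end{itemize}
A vertex outside $X$ is a pivot only for edges of $\pi H$, and a vertex in $X$ only for edges of $G$. So $v$ is the pivot of at most $\min\{g(v),h(v)\}$ pairs, and at most $2m$ pairs have a pivot. Pivots with $z(v)>\max\{g(v),h(v)\}$ account for at most $\sum_vz(v)=2|Z|$ pairs, which contribute $O(|Z|\log n)$.

Let $v$ be any other pivot. Then $f(v)\le D_v$ and $f(v)\le3\max\{g(v),h(v)\}$. Call a neighbor $y$ of $v$ \emph{near} if $\omega(v,y)\le r(v)$. By Markov's inequality, at most $f(v)/6\le\frac12\max\{g(v),h(v)\}$ neighbors are not near. So at least half of $N_G(v)$ is near if $v\notin X$, and at least half of $N_{\pi H}(v)$ is near if $v\in X$.

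Let $e=\{v,u\}$ have pivot $v$. If $v\notin X$, consider the wedges $(a,b)$ with $a=u$ and $b$ near. If $v\in X$, consider those with $b=u$ and $a$ near. In both cases $q(b,D_v)\le q(b,f(v))$, and so
\[
\xi(a,b,D_v)\le\omega(v,a)+\omega(v,b)\le\omega(v,u)+r(v)\le\sigma(e)/5 .
\]
Moreover, $a$ is within distance $\omega(v,u)+r(v)\le\sigma(e)/5$ of both $u$ and $v$. Hence $\Ball(a,4\xi(a,b,D_v))$ lies in $\Ball(u,\sigma(e))\cap\Ball(v,\sigma(e))$, and $\log_+(|C|/\beta(e))\le\lambda_v(a,b)$.

It follows that $\log_+(|C|/\beta(e))$ is at most twice the average of $\lambda_v(a,b)$ over the coordinate that is not fixed to $u$. The fixed coordinate ranges over a neighborhood of size $\min\{g(v),h(v)\}$. So the sum of $\log_+(|C|/\beta(e))$ over the pairs with pivot $v$ is at most $2\min\{g(v),h(v)\}\lambda(v)$. Lemma~\ref{lem:wedge} completes the proof.
\end{proof}

\subsection{Proof of the Wedge Lemma}

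We take a union bound over short descriptions of ball sizes. A \emph{table of order $t$} is a real function $\Lambda(i,j,D)$, where $1\le i,j\le t$ and $D\in[1,8n]$ is a power of two. The next lemma is proved in Appendix~\ref{app:table}.

\begin{lemma}\label{lem:table}
For $1\le t\le n$ there is a family $\mathcal L_t$ of $n^{O(t)}$ tables of order $t$, depending only on $n$ and $t$, with the following property. For every graph $F$ on $V$, every $s$, every $K\in\calK_s$, and all vertices $a_1,\dots,a_t,b_1,\dots,b_t$, some $\Lambda\in\mathcal L_t$ satisfies, for all $i,j,D$,
\begin{equation}\label{eq:table}
\log|\Ball(a_i,\xi(a_i,b_j,D))|\ \le\ \Lambda(i,j,D)\ \le\ 1+\log|\Ball(a_i,4\xi(a_i,b_j,D))| .
\end{equation}
\end{lemma}

Write $h_x$ for the degree of $x$ in $H$, so that $h(\pi x)=h_x$. Fix a power of two $w$ with $1\le w\le n$. Let $t=\lceil n/w\rceil$ and $A=\{x:h_x\ge w\}$. Neither depends on $\pi$.

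\paragraph{Step 1: an inequality for all codes.}
A \emph{code} consists of two sequences of vertices, $y_1,\dots,y_t$ and $b_1,\dots,b_t$, and a table $\Lambda\in\mathcal L_t$. There are $n^{O(t)}$ codes. Given a code, let $i(x)$ be the first index with $y_i\in N_H(x)$, and let $j(v)$ be the first index with $b_j\in N_G(v)$. Let $D(x,v)$ be the least power of two that is at least $2g(v)+2h_x$. For $x\in A$ and $v\in C(x)$, put
\[
\zeta(x,v)=\max\big\{0,\ \log|C(x)|-\Lambda(i(x),j(v),D(x,v))\big\}
\]
if $g(v)\ge w$ and both indices exist. Otherwise put $\zeta(x,v)=0$. Finally, let
\[
M_x=\frac1{|C(x)|}\sum_{v\in C(x)}2^{\zeta(x,v)/4}.
\]
For a fixed code, these quantities do not depend on $\pi$.

For $0\le p\le\ell$ we have $\ell!/(\ell-p)!\ge(\ell!)^{p/\ell}\ge(\ell/3)^p$. Hence the restriction of $\pi$ to $A$ equals any given map with probability at most $\prod_{x\in A}3/|C(x)|$. For a fixed code, this gives
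\[
\E_\pi\prod_{x\in A}2^{\zeta(x,\pi x)/4}\le\prod_{x\in A}3M_x .
\]
By Markov's inequality and a union bound, with probability at least $1-n^{-3}$ \emph{every} code satisfies
\begin{equation}\label{eq:codes}
\frac14\sum_{x\in A}\zeta(x,\pi x)\le\sum_{x\in A}\log(3M_x)+O(t\log n).
\end{equation}
With probability at least $1-n^{-2}$ this holds for all $w$. From now on, fix such a $\pi$, and fix any $Z$, $s$ and $K\in\calK_s$.

\paragraph{Step 2: a random code.}
Choose all $y_i$ and $b_j$ independently and uniformly from $V$. Put $a_i=\pi y_i$, and take $\Lambda$ from Lemma~\ref{lem:table}. All expectations below are over this choice.

Let $x\in A$, and suppose that $v=\pi x$ has $g(v)\ge w$. Each of $i(x)$ and $j(v)$ exists with probability at least $1-(1-w/n)^t\ge1/2$, independently. Given that both exist, $(a_{i(x)},b_{j(v)})$ is a uniform wedge at $v$. Since $D(x,v)=D_v$ and $\zeta\ge0$, the upper bound in~\eqref{eq:table} yields
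\begin{equation}\label{eq:lower}
\E\,\zeta(x,\pi x)\ge\tfrac14\big(\lambda(\pi x)-1\big).
\end{equation}
To bound the right side of~\eqref{eq:codes}, define
\[
\kappa_x=h_x+\frac1{|C(x)|}\sum_{v\in C(x)}\big(h(v)+z(v)\big).
\]
Then $\kappa_x\ge w$ for $x\in A$, and $\sum_{x\in V}\kappa_x=4m+2|Z|$.

\begin{claim}\label{cl:M}
For every $x\in A$, we have $\E M_x\le6\sqrt{\kappa_x/w}$.
\end{claim}

\begin{proof}
Condition on $y_1,\dots,y_t$. If $i(x)$ does not exist, then $M_x=1$. Otherwise put $a=a_{i(x)}$, $C=C(x)$ and $\ell=|C|$. Let $\mathcal P$ be the set of pairs $(v,b)$ with $v\in C$, $g(v)\ge w$ and $b\in N_G(v)$. For such a pair put
\[
\xi_{vb}=\xi(a,b,D(x,v)),\qquad B_{vb}=|\Ball(a,\xi_{vb})|.
\]
We have $\Pr[b_{j(v)}=b]\le1/g(v)$. So the lower bound in~\eqref{eq:table} gives
\begin{equation}\label{eq:EM}
\E M_x\le1+\frac1\ell\sum_{(v,b)\in\mathcal P}\frac1{g(v)}\Big(\frac\ell{B_{vb}}\Big)^{1/4}.
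\end{equation}

Let $f'(v)=4(f(v)+h_x)$. This is at least $f(v)$ and at least $D(x,v)$. Give the pair $(v,b)$ the weight $1/f'(v)$. The total weight is at most $\ell$. We show that for every $\theta\ge0$,
\begin{equation}\label{eq:rank}
\sum_{(v,b)\in\mathcal P:\ \xi_{vb}\le\theta}\frac1{f'(v)}\le2\,|\Ball(a,\theta)| .
\end{equation}
Fix $b$ and $D>0$, and let $U$ be the set of $v$ with $(v,b)\in\mathcal P$, $\xi_{vb}\le\theta$ and $f'(v)\le D$. Then $U\subseteq N_{\le D}(b)$. Suppose that $U$ contains some $v$. Then $D\ge D(x,v)$, so at least half of $N_{\le D}(b)$ is within distance $q(b,D(x,v))$ of $b$. These vertices lie in $\Ball(a,\theta)$. Hence, whether or not $U$ is empty,
\[
|U|\le2\,|N_{\le D}(b)\cap\Ball(a,\theta)| .
\]
Integrating this against $D^{-2}\,dD$ over $(0,\infty)$ gives
\[
\sum_{v:\ (v,b)\in\mathcal P,\ \xi_{vb}\le\theta}\frac1{f'(v)}\le2\sum_{u\in N_F(b)\cap\Ball(a,\theta)}\frac1{f(u)} .
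\]
When we sum over $b$, each $u\in\Ball(a,\theta)$ appears $f(u)$ times on the right. This proves~\eqref{eq:rank}.

List the pairs in order of increasing $\xi_{vb}$, and let $\nu_1,\nu_2,\dots$ be their weights. By~\eqref{eq:rank}, the $p$-th pair has $B_{vb}\ge(\nu_1+\dots+\nu_p)/2$. Since $\sum_p\nu_p(\nu_1+\dots+\nu_p)^{-1/2}\le2(\sum_p\nu_p)^{1/2}\le2\sqrt\ell$, we get
\[
\sum_{(v,b)\in\mathcal P}\frac1{f'(v)}\Big(\frac\ell{B_{vb}}\Big)^{1/2}\le3\ell .
\]
On the other hand, using $f\le g+h+z$,
\[
\sum_{(v,b)\in\mathcal P}\frac{f'(v)}{g(v)^2}=\sum_{v\in C:\ g(v)\ge w}\frac{f'(v)}{g(v)}\le4\ell\Big(1+\frac{\kappa_x}w\Big)\le\frac{8\ell\kappa_x}w .
\]
By the Cauchy--Schwarz inequality, the sum in~\eqref{eq:EM} is at most the geometric mean of these two bounds. Thus $\E M_x\le1+\sqrt{24\kappa_x/w}\le6\sqrt{\kappa_x/w}$.
\end{proof}

\paragraph{Step 3: summing over degrees.}
Inequality~\eqref{eq:codes} holds for every code, so we may take its expectation. Using~\eqref{eq:lower}, Claim~\ref{cl:M} and the concavity of the logarithm, we obtain
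\[
\sum_{v:\ \min\{g(v),h(v)\}\ge w}\lambda(v)=O\Big(\sum_{x:\ h_x\ge w}\Big(1+\log\frac{\kappa_x}w\Big)+\frac nw\log n\Big).
\]
Multiply by $w$ and sum over $w=1,2,4,\dots$ up to $h_{\max}$. On the left, $\lambda(v)$ receives a coefficient of at least $\min\{g(v),h(v)\}$. On the right, each $x$ contributes $O(\kappa_x)$, because $\sum_{w\le\kappa}w(1+\log(\kappa/w))=O(\kappa)$ when $w$ ranges over powers of two. These contributions total $O(m+|Z|)$. The last term contributes $O(n\log n)$ for each value of $w$, and there are $O(\log(2+h_{\max}))=O(\log n)$ values. This proves Lemma~\ref{lem:wedge}.\qed

\appendix

\section{Proof of Theorem~\ref{thm:k}(b)}\label{app:k}

Feldmann and Foschini~\cite{FF} give the following algorithm, which runs in polynomial time for each fixed $\eta>0$. Given $k$ and an edge-weighted tree with $n'$ nodes, it partitions the nodes into $k$ sets of size at most $(1+\eta)\lceil n'/k\rceil$. The cost is at most that of the best partition into $k$ sets of size at most $\lceil n'/k\rceil$.

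We pad each tree $T$ of our list (for $s=n/k$) so that essentially only its leaves count. Let $p$ be its number of nodes, $\eta=\varepsilon/3$ and $N=\lceil p/\eta\rceil$. Attach $N$ new nodes to each leaf, by edges whose capacity exceeds the total capacity of $T$ by $2$. Attach $(k-1)p$ dummy nodes to the root, by edges of capacity $1/(kp)$. The new tree has $Nn+kp$ nodes.

Delete a cheapest set of edges of $T$ that separates all the clusters from one another. Its capacity $W$ is at most $\sum_C\cut_T(C)$. Each remaining component has leaves from at most one cluster. Give it the color of that cluster, or any color if it has no leaves. Give the new nodes at each leaf the color of that leaf. Then use the dummies to bring each color class to exactly $Nn/k+p$ nodes. This perfectly balanced partition costs at most $W+1$.

So the algorithm returns a partition of cost at most $W+1$. It therefore keeps each leaf with its $N$ new nodes, and each part contains at most
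\[
(1+\eta)(n/k+p/N)\le(1+\eta)^2n/k\le(1+\varepsilon)n/k
\]
vertices of $V$. The induced partition of $V$ cuts at most $W+1$ edges of $F$. Return the best such partition over the list and apply Theorem~\ref{thm:tree}.\qed

\section{Proof of Lemma~\ref{lem:table}}\label{app:table}

We use the following result of Indyk and Wagner~\cite[Theorem 1.2]{IW}. Any $N$ points in a Euclidean space, with distances in $[1,\Phi]$, have a sketch of $O(\eta^{-2}N\log N+N\log\log\Phi)$ bits from which a fixed decoder estimates all pairwise distances within a factor $1\pm\eta$.

We describe a suitable table by $O(t\log n)$ bits, in three parts. The family $\mathcal L_t$ consists of all tables that have such a description.

\emph{Distances.} Extend each of the $2t$ vectors $\varphi(a_i)$, $\varphi(b_j)$ by its own new coordinate, of value $1/(2n)$. Every squared distance grows by $n^{-2}/2$. Since $d\le2$, scaling by $\sqrt2\,n$ puts all distances in $[1,O(n)]$. A sketch with $\eta=1/10$ has $O(t\log n)$ bits. It determines numbers $\tilde d_{ij}$ that lie between $d(a_i,b_j)+n^{-2}/2$ and twice this value.

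\emph{Values of $q$.} Let $\tilde q_j(D)$ be $q(b_j,D)+n^{-2}/2$ rounded up to an integer power of two. As $D$ runs over the powers of two in $[1,8n]$, these numbers form a monotone sequence of length $O(\log n)$, with values in a fixed set of size $O(\log n)$. There are $2^{O(\log n)}$ such sequences, so each $j$ needs $O(\log n)$ bits.

\emph{Ball sizes.} For each $i$, record $\lceil\log|\Ball(a_i,\theta)|\rceil$ for all integer powers of two $\theta\in[n^{-2},20]$. This is again such a monotone sequence, and it needs $O(\log n)$ bits.

To compute $\Lambda(i,j,D)$, round $\tilde d_{ij}+\tilde q_j(D)$ up to an integer power of two $\theta$, and return the recorded value $\lceil\log|\Ball(a_i,\theta)|\rceil$. We have $\xi(a_i,b_j,D)\le\theta\le4\xi(a_i,b_j,D)\le20$, which gives~\eqref{eq:table}.\qed

\end{document}
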